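# Composed vector optimization problems whose closed upper image is convex for all convex increasing outer functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a vector optimization problem with $k\ge 2$ objectives $f_i\circ F_i$. The feasible set and the maps $F_i$ into finite-dimensional spaces are arbitrary, while the $f_i$ range over the real-valued convex functions that are increasing with respect to given convex cones. We determine all data for which the closed upper image is convex for every choice of the $f_i$. The closed joint outcome set must arise from a convex set by deleting only such outcomes of single decision makers as are compatible with all outcomes of the others. For trivial cones and nonconstant continuous maps on a compact connected feasible set, the same condition is necessary and sufficient for weighted sums to deliver all weakly efficient solutions for every choice of the $f_i$. Under this condition we also obtain optimality conditions, as well as strong duality at the weakly efficient solutions that minimize no single objective.

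**MSC:** 90C29, 90C26, 90C46, 52A20

**Keywords:** multiobjective optimization • composed functions • hidden convexity • weak efficiency • linear scalarization

## 1. Introduction

Optimality conditions and dual problems for weak efficiency are usually obtained by linear scalarization, which is justified when the upper image of the vector problem is convex. Boţ, Hodrea and Wanka [2] follow this route for objectives $f_i\circ F_i$, where $F_i$ is convex and $f_i$ is convex and increasing with respect to a cone $K_i$. They motivate the model by $k$ decision makers who share one decision variable. Each has an own vector of criteria $F_i$, an own ordering cone $K_i$ and an own scalarization $f_i$, and together they look for a compromise.

In this interpretation the maps $F_i$ are data, whereas the functions $f_i$ are preferences, chosen independently of each other. It is therefore natural to ask for which data the compromise problem has a convex upper image, whatever the preferences are.

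For fixed objectives, convexity of the upper image is the subject of the theory of convexlike functions, which goes back to Fan [5] (see also [1, 3]). It gives a sufficient condition for our question, namely that the joint map $(F_1,\dots,F_k)$ be convexlike with respect to the product cone. Other sufficient conditions for composite multiobjective problems are due to Jeyakumar and Yang [8]. For a single composition, the role of cone convexity is examined by Gissler and Hoheisel [6] and by Vielma [12]. Neussel and Stein [9] determine which differentiable transformations of the image space preserve efficiency and supportedness. We know of no earlier description of the data for which all tuples of scalarizations yield a convex problem. Linear scalarizations do not settle the matter: by a theorem of Dines [4], any two homogeneous quadratic maps on $\mathbb R^n$ pass all linear tests.

We answer the question without assumptions on the feasible set or on the maps $F_i$. Convexlikeness of the joint map is not necessary, but only one kind of exception exists. The outcome set of a decision maker may have holes of any shape, provided that outcomes in the holes would not restrict the others. For continuous maps on a compact set, the exception disappears as soon as two decision makers each have a linear scalarization with a unique minimizer.

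In general, convexity of the upper image is stronger than the assertion that every weakly efficient solution minimizes a weighted sum. When both are required for all preferences, we prove their equivalence in two settings. The first concerns cones whose closures are not subspaces, with outcomes that may be freely worsened. The second concerns trivial cones and a compact outcome set whose projections are connected and are not singletons.

Section 2 contains the geometric results on which the paper rests. In Section 3 we prove the characterization and derive optimality conditions and duality assertions. Section 4 deals with trivial cones and with the ordinary multiobjective problem.

## 2. Preliminary notions and results

Let $k\ge2$, $E_i=\mathbb R^{n_i}$ and $E=E_1\times\dots\times E_k$. For $y\in E$ we write $y=(y_i,y_{-i})$, where $y_{-i}$ collects the components other than the $i$-th. The corresponding projections of $M\subseteq E$ are $M_i$ and $M_{-i}$. A *box* is a product $Q=Q_1\times\dots\times Q_k$ of convex sets $Q_i\subseteq E_i$. Norms and distances are Euclidean.

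All cones are convex and contain $0$. A function $f$ is *$K$-increasing* if $f(u)\le f(u+\kappa)$ for all $u$ and all $\kappa\in K$. We denote the dual cone by $K^*$ and the conjugate function by $f^*$. For $\lambda\in\mathbb R^k_+$ we put $|\lambda|=\sum_i\lambda_i$. Standard facts on separation, gauges and subgradients can be found in [10].

**Definition 2.1.** A set $S\subseteq E$ has the *splitting property* if for all $y,y'\in S$, $\theta\in[0,1]$ and $I\subseteq\{1,\dots,k\}$ there is $w\in S$ such that, with $c=(1-\theta)y+\theta y'$,
$$w_i\in[y_i,c_i]\ \ (i\in I),\qquad w_i\in[c_i,y_i']\ \ (i\notin I).$$

Thus every component may leave the mixture $c$, but only towards a prescribed endpoint. The property passes to projections and to intersections with boxes.

For a compact set $T\subseteq\mathbb R^d$, we call the points of $\operatorname{conv}T\setminus T$ its *holes*. A *gap* is a nonempty open segment that misses $T$ and has both ends in $T$. The next lemma is a local-to-global statement in the spirit of the Tietze–Nakajima theorem (see [11]).

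**Lemma 2.1.** *Let $T\subseteq\mathbb R^d$ be nonempty and compact, and let $\varphi:T\to\mathbb R$ be lower semicontinuous with minimum $\mu$. Suppose that for all $u,u'\in T$ and $\theta\in[0,1]$ there is*
$$w\in T\cap[u,(1-\theta)u+\theta u']\quad\text{with}\quad\varphi(w)\le(1-\theta)\varphi(u)+\theta\varphi(u').\tag{1}$$
*Then:*

*(i) $\varphi=\mu$ at every point of $T$ that is a limit of holes;*

*(ii) the extension $\bar\varphi$ of $\varphi$ to $\operatorname{conv}T$ by the value $\mu$ is convex;*

*(iii) every hole is a convex combination of minimizers of $\varphi$.*

**Proof.** *Step 1. If $(a,b)$ is a gap and $p\in T$ lies on the line through it, then $\varphi(a)=\varphi(b)\le\varphi(p)$.*

Suppose that $b\in(a,p]$. For $u=a$, $u'=p$ and small $\theta>0$, the point $w$ in (1) must be $a$. Hence $\varphi(a)\le\varphi(p)$. Taking $p=b$ and exchanging $a$ and $b$ gives the rest of the claim.

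*Step 2. At the ends of every gap $(a,b)$ one has $\varphi=\mu$.*

Suppose that $\varphi(q)<\varphi(a)$ for some $q\in T$. By Step 1, $\Delta=\operatorname{conv}\{a,b,q\}$ is a triangle. Let $\eta$ be the barycentric coordinate belonging to $q$, let $m=(a+b)/2$, and choose $\theta\in(0,1)$ with $\theta\|q-m\|<\operatorname{dist}(m,T)$. By (1), the compact set
$$\Lambda=\{p\in T\cap\Delta:\ \varphi(p)\le(1-\theta)\varphi(a)+\theta\varphi(q)\}$$
contains a point with $\eta\le\theta$. Let $p$ minimize $\eta$ over $\Lambda$. Since $a,b\notin\Lambda$, we have $0<\eta(p)\le\theta$.

The map $x\mapsto x-\eta(x)(q-m)$ sends $\Delta$ into $[a,b]$ and fixes $a$ and $b$. So it sends some point $x$ of the path $[a,p]\cup[p,b]$ to $m$. Then $\|x-m\|\le\theta\|q-m\|$, and $x\notin T$. Consequently $[a,p]$ or $[p,b]$ contains a gap. By Step 1 both of its ends belong to $\Lambda$. One of them has a smaller value of $\eta$ than $p$, a contradiction.

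*Step 3. The function $\varphi$ is convex on every segment contained in $T$.*

Let $[u,u']\subseteq T$ and $\alpha=\max\{\varphi(u),\varphi(u')\}$. We first show that $\varphi\le\alpha$ on $[u,u']$. Otherwise the relatively open set $\{\varphi>\alpha\}$ has a component, which we identify with $(0,1)$, and $\varphi(0),\varphi(1)\le\alpha$. Let $s$ minimize $\varphi$ over $[\frac14,\frac34]$. By symmetry we may assume $s\ge\frac12$. Then (1) yields $w\in[\frac s2,s]$ with $\varphi(w)\le\frac12(\varphi(s)+\alpha)<\varphi(s)$, which is impossible.

Now assume $\varphi(u)\le\varphi(u')$, and put $c=(1-\theta)u+\theta u'$ and $\beta=(1-\theta)\varphi(u)+\theta\varphi(u')$. Condition (1), with the roles of $u$ and $u'$ exchanged, gives $w\in[c,u']$ with $\varphi(w)\le\beta$. Since $\varphi(u)\le\beta$ and $c\in[u,w]$, the preceding paragraph shows that $\varphi(c)\le\beta$.

*Step 4. Proof of the assertions.*

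Let $c$ be a hole and $x$ a point of $T$ nearest to $c$. As $c\in\operatorname{conv}T$, some $t\in T$ satisfies $(t-x)^T(c-x)>0$. The points of $(x,t]$ close to $x$ are nearer to $c$ than $x$ is, so they are not in $T$. Thus $x$ is an end of a gap, and $\varphi(x)=\mu$. If holes converge to $p\in T$, so do their nearest points, and (i) follows by lower semicontinuity. In particular, $\bar\varphi$ is lower semicontinuous.

Consider a segment $[u,u']\subseteq\operatorname{conv}T$. If $\bar\varphi>\mu$ on all of it, it lies in $T$ and Step 3 applies. Otherwise let $a$ and $b$ be its first and last points with $\bar\varphi=\mu$. Every subinterval on which $\bar\varphi>\mu$ has its closure in $T$. By Step 3, therefore, $\bar\varphi=\mu$ on $[a,b]$, while $\bar\varphi$ is convex and nonincreasing on $[u,a]$ and convex and nondecreasing on $[b,u']$. This proves (ii).

Finally, suppose that a hole $c$ lies outside the compact set $D=\operatorname{conv}\{\varphi=\mu\}$. Choose a linear function $\ell$ with $\ell(c)>\max_D\ell$ and a point $t\in T$ with $\ell(t)\ge\ell(c)$. The first point of $T$ on $[c,t]$ belongs to $D$ by (i), contrary to the choice of $\ell$. □

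**Theorem 2.1.** *Let $S\subseteq E$ be a nonempty compact set with the splitting property.*

*(i) A closed box $Q$ meets $S$ whenever it meets $\operatorname{conv}S$ and $Q_i\cap S_i\ne\emptyset$ for all $i$.*

*(ii) If $h$ is a hole of $S_i$ and $w\in S$, then $(h,w_{-i})\in\operatorname{conv}S$.*

**Proof.** Fix $i$ and let $\psi(y_{-i})=\sum_{j\ne i}\psi_j(y_j)$ with real-valued convex functions $\psi_j$. The function
$$\varphi(u)=\min\{\psi(y_{-i}):y\in S,\ y_i=u\},\qquad u\in S_i,\tag{2}$$
is lower semicontinuous. It also satisfies (1). To see this, take $y,y'$ attaining $\varphi(u),\varphi(u')$ and use Definition 2.1 with
$$I=\{i\}\cup\{j\ne i:\psi_j(y_j)\le\psi_j(y'_j)\}.$$
The resulting point satisfies $\psi_j(w_j)\le(1-\theta)\psi_j(y_j)+\theta\psi_j(y'_j)$ for every $j\ne i$. Hence Lemma 2.1 applies to (2).

Assertion (ii) is Lemma 2.1(iii) for $\psi_j=\|\cdot-w_j\|$.

For (i), fix $c\in Q\cap\operatorname{conv}S$ and put $S^i=\{y\in S:y_j\in Q_j\text{ for }j\le i\}$. We show by induction that $\operatorname{conv}S^i$ contains a point whose $j$-th component is $c_j$ for every $j>i$. This is clear for $i=0$, and for $i=k$ it means that $S\cap Q\neq\emptyset$.

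Assume the claim for $i-1$. The set $M=\{y\in S:y_i\in Q_i\}$ is nonempty and compact. Define
$$G(y)=\Big(\sum_{j<i}\operatorname{dist}(y_j,Q_j),\ (y_j-c_j)_{j>i}\Big).$$
As the first entry is nonnegative, it suffices to show that $0\in\operatorname{conv}G(M)+(\mathbb R_+\times\{0\})$. If this fails, separation gives $r\ge0$ and vectors $p_j$ such that
$$\psi(y_{-i}):=r\sum_{j<i}\operatorname{dist}(y_j,Q_j)+\sum_{j>i}p_j^T(y_j-c_j)>0\qquad(y\in M).$$
The associated function (2) is then positive on $Q_i\cap S_i$.

On the other hand, $\psi$ has mean zero over the convex combination provided by the induction hypothesis. Lemma 2.1(ii) yields $\bar\varphi(c_i)\le0$. Thus $c_i$ is a hole and $\min\varphi\le0$. Join $c_i$ to a point of $Q_i\cap S_i$. The first point of $S_i$ on this segment lies in $Q_i$ and minimizes $\varphi$ by Lemma 2.1(i), a contradiction. □

## 3. The composite multiobjective problem with arbitrary inner functions

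We first introduce the problem and its outcome set. The second subsection contains the characterization, and the third one its consequences for weakly efficient solutions.

### 3.1. The general framework

Let $\mathcal A\subseteq\mathbb R^n$ be nonempty, and for $i=1,\dots,k$ let $F_i:\mathcal A\to E_i$ be a map and $K_i\subseteq E_i$ a cone. We write $F=(F_1,\dots,F_k)$. A tuple $f=(f_1,\dots,f_k)$ is *admissible* if every $f_i:E_i\to\mathbb R$ is convex and $K_i$-increasing. We consider
$$(P)\qquad\operatorname*{v-min}_{x\in\mathcal A}\big(f_1\circ F_1(x),\dots,f_k\circ F_k(x)\big)^T$$
and, for $\lambda\in\mathbb R^k_+\setminus\{0\}$, the scalar problem
$$(P_\lambda)\qquad\inf_{x\in\mathcal A}\sum_{i=1}^k\lambda_if_i\circ F_i(x),$$
whose optimal value is $v(P_\lambda)$. A feasible point is *weakly efficient* if no feasible point makes all objectives strictly smaller.

**Definition 3.1.** The *outcome set* is
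$$Y=\operatorname{cl}\big(F(\mathcal A)+K_1\times\dots\times K_k\big).$$
For $M\subseteq E$ we put
$$U_f(M)=\operatorname{cl}\{\alpha\in\mathbb R^k:\text{ some }y\in M\text{ satisfies }f_i(y_i)\le\alpha_i\text{ for all }i\}.$$
The *closed upper image* of $(P)$ is $U_f(F(\mathcal A))$.

The set $Y$ is stable under addition of $\prod_i\operatorname{cl}K_i$. Since admissible functions are continuous and increasing, $U_f(F(\mathcal A))=U_f(Y)$ and $v(P_\lambda)=\inf_{y\in Y}\sum_i\lambda_if_i(y_i)$.

### 3.2. Convexity for all scalarizations

**Theorem 3.1.** *The following statements are equivalent.*

*(a) The closed upper image of $(P)$ is convex for every admissible $f$.*

*(b) For every admissible $f$,*
$$\inf_{x\in\mathcal A}\max_i f_i\circ F_i(x)=\max_{\lambda\in\mathbb R^k_+,\ |\lambda|=1}v(P_\lambda).\tag{3}$$

*(c) The set $Y$ has the splitting property.*

*(d) There are a closed convex set $C\subseteq E$ and closed sets $Z_i\subseteq E_i$ such that*
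$$Y=C\cap(Z_1\times\dots\times Z_k),\qquad(C_i\setminus Z_i)\times C_{-i}\subseteq C\quad(i=1,\dots,k).\tag{4}$$

*(e) A box $Q$ meets $Y$ whenever it meets $\operatorname{conv}Y$ and $Q_i\cap Y_i\ne\emptyset$ for all $i$.*

*(f) For every admissible $f$,*
$$U_f(Y)=U_f(\operatorname{conv}Y)\cap\{\alpha:\alpha_i\ge\inf\nolimits_{\mathcal A}f_i\circ F_i,\ i=1,\dots,k\}.$$

*In (d) one may take $C=\operatorname{cl}\operatorname{conv}Y$ and $Z_i=\operatorname{cl}Y_i$.*

**Proof.** (a)⇒(b). Let $\rho$ be the left-hand side of (3). Always $v(P_\lambda)\le\rho$ for $|\lambda|=1$, so we may assume that $\rho$ is finite. Then $(\rho,\dots,\rho)$ is a boundary point of the convex set $U_f(Y)=U_f(Y)+\mathbb R^k_+$. A supporting hyperplane provides $\lambda\ge0$ with $|\lambda|=1$ and $v(P_\lambda)\ge\rho$.

(b)⇒(c). Let $y,y'\in Y$, $\theta$ and $I$ be given. Put
$$(a_i,b_i,\theta_i)=\begin{cases}(y_i,y_i',\theta),&i\in I,\\(y'_i,y_i,1-\theta),&i\notin I,\end{cases}\qquad p_i(s)=a_i+s(b_i-a_i).$$
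We need a point of $Y$ in $\prod_i[a_i,p_i(\theta_i)]$. For $L\ge1$ the functions
$$f_i(u)=\min_{s\in[0,1],\ \kappa\in\operatorname{cl}K_i}\big\{s+L\|u+\kappa-p_i(s)\|\big\}-\theta_i\tag{5}$$
form an admissible tuple. They satisfy $f_i(a_i)\le-\theta_i$ and $f_i(b_i)\le1-\theta_i$, so $(1-\theta)f_i(y_i)+\theta f_i(y_i')\le0$. Hence $v(P_\lambda)\le0$ for all $\lambda$.

By (3) there is $x\in\mathcal A$ with $f_i(F_i(x))\le1/L$ for all $i$. The minimizers $s_i,\kappa_i$ in (5) satisfy
$$s_i\le\theta_i+1/L,\qquad\|F_i(x)+\kappa_i-p_i(s_i)\|\le2/L.$$
The points $F(x)+\kappa$ belong to $Y$ and stay bounded as $L\to\infty$. Any cluster point is as required.

(c)⇒(d). Let $C=\operatorname{cl}\operatorname{conv}Y$ and $Z_i=\operatorname{cl}Y_i$. Any finitely many points of $Y$ lie in a compact box $R$, and Theorem 2.1 applies to $Y\cap R$.

Let $c\in C\cap\prod_iZ_i$. The product of the closed $\varepsilon$-balls around the $c_i$ meets $\operatorname{conv}Y$, and its factors meet the sets $Y_i$. By Theorem 2.1(i), with $R$ large enough, it meets $Y$. Letting $\varepsilon\to0$ gives $c\in Y$, which proves the equality in (4).

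Now let $h\in C_i\setminus Z_i$ and $w\in Y$. There are points $h^\nu\in\operatorname{conv}Y_i\setminus Z_i$ converging to $h$. Theorem 2.1(ii) gives $(h^\nu,w_{-i})\in\operatorname{conv}Y$, so $(h,w_{-i})\in C$. Thus the closed convex set $\{v:(h,v)\in C\}$ contains $Y_{-i}$, and therefore $C_{-i}$.

(d)⇒(e). Take $c\in Q\cap\operatorname{conv}Y\subseteq C$ and $s_i\in Q_i\cap Y_i\subseteq C_i\cap Z_i$. If $c_i\notin Z_i$, let $q$ be the first point of $Z_i$ on $[c_i,s_i]$. Then $[c_i,q)\subseteq C_i\setminus Z_i$, so (4) and the closedness of $C$ give $(q,c_{-i})\in C\cap Q$. Making this replacement successively for $i=1,\dots,k$ produces a point of $Y\cap Q$.

(e)⇒(f). The inclusion "⊆" is clear. Let $\alpha$ belong to the right-hand side. For every $\varepsilon>0$ the box with factors $\{f_i<\alpha_i+\varepsilon\}$ satisfies the hypotheses of (e) and hence meets $Y$. Thus $\alpha\in U_f(Y)$.

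(f)⇒(a). Both sets on the right-hand side are convex. □

**Example 3.1.** Let $E_i=\mathbb R^2$, $K_i=\{0\}$, $F_i(x)=x_i$ and, for some $R>k$,
$$\mathcal A=\Big\{x\in E:\ \|x_i\|\ge1\ (i=1,\dots,k),\ \ \sum_{i=1}^k\|x_i\|\le R\Big\}.$$
The set $Y=\mathcal A$ is neither convex nor a product. Nevertheless, (4) holds with $C=\{x:\sum_i\max\{1,\|x_i\|\}\le R\}$ and $Z_i=\{u:\|u\|\ge1\}$. So (a) holds although $F$ is not convexlike.

A mild uniqueness assumption rules out such examples.

**Corollary 3.1.** *Let $\mathcal A$ be compact and $F$ continuous. Suppose that for at least two indices $j$ there is $\beta_j\in K_j^*$ such that $\beta_j^TF_j$ has exactly one minimizer over $\mathcal A$. Then the statements of Theorem 3.1 hold if and only if $Y$ is convex.*

**Proof.** A convex set has the splitting property. Conversely, assume (4) with $Z_i=\operatorname{cl}Y_i$ and
$$C=\operatorname{cl}\operatorname{conv}Y=\operatorname{conv}F(\mathcal A)+\textstyle\prod_i\operatorname{cl}K_i.$$
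Suppose that $h\in C_i\setminus Z_i$. Choose $j\ne i$ as in the hypothesis, with minimizer $x^*$. By (4),
$$(h,F(x^*)_{-i})=\sum_\nu t_\nu F(x^\nu)+\kappa$$
for a convex combination with positive weights and some $\kappa\in\prod_l\operatorname{cl}K_l$. Applying $\beta_j$ to the $j$-th component shows that every $x^\nu$ equals $x^*$. Hence $h=F_i(x^*)+\kappa_i\in Y_i$, a contradiction. So $C_i\subseteq Z_i$ for all $i$, and $Y=C$. □

### 3.3. Weak efficiency, optimality conditions and duality

In [2] the problem $(P_\lambda)$ is rewritten with variables $y_i\in F_i(x)+K_i$. The closed vector version of that reformulation is
$$(P')\qquad\operatorname*{v-min}_{y\in Y}\big(f_1(y_1),\dots,f_k(y_k)\big)^T.$$
We say that $(P)$, or $(P')$, is *always scalarizable* if, for every admissible $f$, each of its weakly efficient solutions minimizes a weighted sum of the objectives with weight in $\mathbb R^k_+\setminus\{0\}$.

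**Theorem 3.2.** *The statements of Theorem 3.1 imply that $(P)$ and $(P')$ are always scalarizable. Conversely, they hold if $(P')$ is always scalarizable and no $\operatorname{cl}K_i$ is a linear subspace.*

**Proof.** The value of a weakly efficient solution of either problem is a boundary point of $U_f(Y)$. The first assertion follows by taking a supporting hyperplane.

For the converse it suffices to verify (3) for the functions (5), since only these were used to derive (c). They are bounded below, so $\rho=\inf_{y\in Y}\max_if_i(y_i)$ is finite. Add to each term of a minimizing sequence the vectors $\kappa_i$ that are optimal in (5). The new sequence lies in $Y$, is bounded and has no larger function values. Hence $\rho$ is attained at some $y\in Y$.

Choose $e_i\in\operatorname{cl}K_i\setminus(-\operatorname{cl}K_i)$. Then $f_i(y_i+te_i)\to\infty$ as $t\to\infty$, so there are $t_i\ge0$ with $f_i(y_i+t_ie_i)=\rho$. The point with these components lies in $Y$ and is weakly efficient. By assumption it minimizes a weighted sum with $|\lambda|=1$, which gives $v(P_\lambda)=\rho$. □

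**Theorem 3.3.** *Assume the statements of Theorem 3.1 and let $f$ be admissible. A point $\bar x\in\mathcal A$ is weakly efficient for $(P)$ if and only if it minimizes some $f_i\circ F_i$ over $\mathcal A$, or there are $\lambda\in\mathbb R_+^k\setminus\{0\}$ and $\beta_i\in K_i^*$ such that*

*(i) $f_i\circ F_i(\bar x)+f_i^*(\beta_i)=\beta_i^TF_i(\bar x)$ for $i=1,\dots,k$;*

*(ii) $\bar x$ minimizes $\sum_i\lambda_i\beta_i^TF_i$ over $\mathcal A$.*

**Proof.** Condition (i) means $\beta_i\in\partial f_i(F_i(\bar x))$. Together with (ii) it implies that $\bar x$ solves $(P_\lambda)$. Hence both alternatives are sufficient.

Let $\bar x$ be weakly efficient and minimize no single objective. The open box with factors $Q_i=\{f_i<f_i(F_i(\bar x))\}$ misses $Y$, while $Q_i\cap Y_i\ne\emptyset$ for all $i$. By (e) it misses $\operatorname{conv}Y$. So $F(\bar x)$ is weakly efficient over this convex set, and it minimizes some $\sum_i\lambda_if_i(y_i)$ there (see [7]). The subdifferential sum rule provides $\beta_i\in\partial f_i(F_i(\bar x))$ satisfying (ii), where any subgradient may be taken if $\lambda_i=0$. Subgradients of a $K_i$-increasing function lie in $K_i^*$ (see [2, Lemma 2.1]). □

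Following the construction in [2], but without separating the terms of the inner infimum, we consider
$$(D)\qquad\operatorname*{v-max}_{(\lambda,\beta,t)\in\mathcal B}\big(h_1(\lambda,\beta,t),\dots,h_k(\lambda,\beta,t)\big)^T,$$
where
$$h_i(\lambda,\beta,t)=-f_i^*(\beta_i)+\frac1{|\lambda|}\inf_{x\in\mathcal A}\sum_{j=1}^k\lambda_j\beta_j^TF_j(x)+t_i.$$
The set $\mathcal B$ is given by $\lambda\in\mathbb R^k_+\setminus\{0\}$, $\beta_i\in K_i^*$, $t\in\mathbb R^k$ and $\lambda^Tt=0$.

**Theorem 3.4.** *Let $f$ be admissible.*

*(a) No $x\in\mathcal A$ and $(\lambda,\beta,t)\in\mathcal B$ satisfy $f_i\circ F_i(x)<h_i(\lambda,\beta,t)$ for all $i$.*

*(b) Assume the statements of Theorem 3.1. If $\bar x$ is weakly efficient for $(P)$ and minimizes no single objective, then $(D)$ has a weakly efficient solution with the same objective vector.*

**Proof.** The Young–Fenchel inequality gives $\sum_{\lambda_i>0}\lambda_ih_i\le\sum_i\lambda_if_i\circ F_i(x)$, which proves (a). For (b), take $\lambda,\beta$ from Theorem 3.3 and put
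$$t_i=\beta_i^TF_i(\bar x)-\frac1{|\lambda|}\sum_j\lambda_j\beta_j^TF_j(\bar x).$$
Then $\lambda^Tt=0$ and $h_i=f_i\circ F_i(\bar x)$ for all $i$. Weak efficiency follows from (a). □

**Remark 3.1.** The restriction on $\bar x$ cannot be omitted. In Example 3.1 with $f_i=\|\cdot\|$, the vector $(1,\dots,1)$ is weakly efficient. Since $0\in\operatorname{conv}\mathcal A$, every dual feasible point satisfies $\sum_{\lambda_i>0}\lambda_ih_i\le0$.

## 4. Special cases

In this section $K_i=\{0\}$, so all tuples of real-valued convex functions are admissible. These are the cones used in [2] for compositions with linear operators. The converse in Theorem 3.2 does not apply to them.

### 4.1. Trivial ordering cones

Under a connectedness assumption, we can characterize scalarizability of $(P)$ itself.

**Theorem 4.1.** *Let $K_i=\{0\}$ for all $i$. Suppose that $F(\mathcal A)$ is compact and that every $F_i(\mathcal A)$ is connected and has more than one point. Then $(P)$ is always scalarizable if and only if the statements of Theorem 3.1 hold.*

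**Proof.** Sufficiency is part of Theorem 3.2. For necessity, put $S=F(\mathcal A)$ and call a finitely supported probability on $S$ a *lottery*. Scalarizability implies the following property.

> (W) Let $z\in S$ and let the $f_i$ be real-valued and convex. If under some lottery the mean of $f_i$ is less than $f_i(z_i)$ for all $i$, then some $y\in S$ satisfies $f_i(y_i)<f_i(z_i)$ for all $i$.

We show by induction on $k\ge2$ that every compact set with (W), whose projections $S_i$ are connected and not singletons, has the splitting property.

For an open convex set $V$ and $p\in V$ we use the shifted gauge
$$\gamma_{V,p}(u)=\inf\{s>0:p+(u-p)/s\in V\}-1.$$
It is real-valued and convex, negative exactly on $V$, zero on the boundary of $V$, and equal to $-1$ at $p$.

*Step 1. A maximal empty box.*

Suppose that the splitting property fails. By Theorem 3.1, (e) fails for some box, which we may shrink to a product of compact segments. After thickening these by a small radius $r$, we obtain an open box $O$ with
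$$O\cap S=\emptyset,\qquad O\cap\operatorname{conv}S\ne\emptyset,\qquad O_i\cap S_i\ne\emptyset\quad(i=1,\dots,k),\tag{6}$$
whose factors are unions of open balls of radius $r$. By Zorn's lemma we may take $O$ maximal among such boxes. A *corner* of an open box will mean a point of $S$ all of whose components lie on the boundaries of the respective factors.

If $O_i\ne E_i$, enlarge $O_i$ to its $1/\nu$-neighbourhood. Maximality and compactness give a convergent sequence $y^\nu\in S$ with
$$y^\nu_j\in O_j\quad(j\ne i),\qquad\lim_\nu y^\nu_i\in\operatorname{bd}O_i.\tag{7}$$
In Steps 2 and 3 we show that $O_i\ne E_i$ for all $i$ and that the limits of these sequences are corners of $O$.

*Step 2. The case $k=2$.*

We begin with an observation. Let $O'$ be an open box that misses $S$, has a corner, and whose factors meet $S_1$ and $S_2$. Then
$$S\cap(O_1'\times\operatorname{cl}O_2')=\emptyset=S\cap(\operatorname{cl}O'_1\times O'_2).\tag{8}$$
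Indeed, take shifted gauges of the factors. A point of the first intersection, mixed with a small weight on a point of $S$ whose second component lies in $O_2'$, makes both means negative. This contradicts (W) at the corner. The second equality is symmetric.

By (6), $S_i\not\subseteq O_i$ for $i=1,2$, so $O_i\neq E_i$. Let $w$ and $z$ be the limits in (7) for $i=1$ and $i=2$. By symmetry it suffices to exclude $w_2\in O_2$. Assume that $w_2\in O_2$. By (8), $O$ has no corner, so $z_1\in O_1$.

We claim that there are $z'\in S\cap(O_1\times\operatorname{bd}O_2)$ and $s\in S_2\cap O_2$ such that $z'_2-w_2$ and $s-w_2$ are nonzero and not oppositely directed. If $z'=z$ admits no such $s$, then
$$S_2\cap O_2\subseteq w_2+\mathbb R_+e,\qquad e=w_2-z_2.$$
The set $S_2\cap O_2$ is a nonempty, proper, relatively open subset of the connected set $S_2$, so it is not closed. It therefore contains a point $s\ne w_2$, and the ray $w_2+\mathbb R_+e$ is not contained in $O_2$.

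Thus $O_2+[0,1/\nu]e$ is strictly larger than $O_2$. Maximality gives $y^\nu\in S$ with $y^\nu_1\in O_1$ and $y^\nu_2\in(O_2+[0,1/\nu]e)\setminus O_2$. We may assume that $y^\nu\to z'$. As $O$ has no corner, $z'\in O_1\times\operatorname{bd}O_2$. If $z'_2=z_2$, then $y_2^\nu+e\in O_2$ for large $\nu$, and convexity would give $y_2^\nu\in O_2$. Hence $z_2'\ne z_2$. Since $z_2$ is the only boundary point of $O_2$ on $w_2-\mathbb R_+e$, the claim follows.

Choose an open half-space $H$ that contains $z'_2$ and $s$ and has $w_2$ on its boundary. The box $O_1\times(O_2\cap H)$ has the corner $w$, and $z'$ contradicts (8).

*Step 3. The case $k\ge3$.*

For an index $l$ and an open convex set $V\subseteq E_l$ meeting $S_l$, put $S^V=\operatorname{cl}\{y\in S:y_l\in V\}$. We first show that $(S^V)_{-l}$ has the splitting property.

To verify (W) for this set, let $z\in S^V$, functions $f_i$ $(i\ne l)$ and a strictly improving lottery on $S^V$ be given. By continuity we may assume that all points of the lottery have their $l$-th component in $V$. Let $\gamma$ be a shifted gauge of $V$.

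* If $z_l\in\operatorname{bd}V$, put $f_l=\gamma$.
* If $z_l\in V$, we use that $z_l$ is not isolated in $S_l$. Adding a small weight on a suitable point with $l$-th component in $V$, we may assume that the mean $c_l$ of the $l$-th components differs from $z_l$. Choose an affine function $\ell$ with $\ell(c_l)<0=\ell(z_l)$. Put $f_l=\max\{\varepsilon\ell,\gamma\}$, with $\varepsilon>0$ so small that $f_l=\varepsilon\ell$ on the lottery.

In both cases $f_l(z_l)=0$, the mean of $f_l$ is negative, and $\{f_l<0\}\subseteq V$. So (W) for $S$ provides an improving point in $S^V$.

For $V=E_l$, the induction hypothesis shows that $S_{-l}$ has the splitting property. Hence so does the projection of $S$ onto any two factors.

For general $V$ we must also check that $(S^V)_i$, $i\neq l$, is connected and not a singleton. Let $V_0\subseteq V$ be a compact convex set meeting $S_l$. Apply (2) and Lemma 2.1 to the projection of $S$ onto $E_i\times E_l$, with $\psi=\operatorname{dist}(\cdot,V_0)$. The set $G=\{\bar\varphi=0\}$ is compact and convex, contains all holes of $S_i$, and
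$$G\cap S_i=\{y_i:y\in S,\ y_l\in V_0\}.$$
The metric projection onto $G$ maps $S_i$ onto $G\cap S_i$. Indeed, if the projection $p$ of some $u\in S_i$ were a hole, then nearby points of $(p,u]$ would be holes too. They would lie in $G$ and be nearer to $u$. Thus $G\cap S_i$ is connected. Exhausting $V$ by an increasing sequence of sets $V_0$ shows that $(S^V)_i$ is connected.

Next take $w,y\in S$ with $w_l\in V$ and $y_i\ne w_i$, and let $c=(1-\theta)w+\theta y$ with small $\theta>0$. Splitting in $E_i\times E_l$ gives a point of $S$ with $l$-th component in $[w_l,c_l]\subseteq V$ and $i$-th component in $[c_i,y_i]$. So $(S^V)_i$ is not a singleton. By induction, $(S^V)_{-l}$ has the splitting property.

It follows that $O_l\ne E_l$, since otherwise (6) would contradict (e) for $S_{-l}$. We now show that every $w\in S\cap\operatorname{cl}O$ is a corner.

Suppose that $w_j\in O_j$. By (7) there is $y\in S$ with $y_i\in O_i$ for all $i\ne j$. For $c=(1-\theta)w+\theta y$ with small $\theta>0$, the compact segments $Q_j=[w_j,c_j]$ and $Q_i=[c_i,y_i]$ $(i\ne j)$ lie in the respective factors of $O$. Fix $l\ne j$ and let $V$ be the $\varepsilon$-neighbourhood of $O_l$. Splitting in $(S^V)_{-l}$ and letting $\varepsilon\to0$ yields $w^{(l)}\in S$ with
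$$w^{(l)}_l\in\operatorname{cl}O_l,\qquad w^{(l)}_i\in Q_i\subseteq O_i\quad(i\ne l).$$

Take two different indices $l,l'\ne j$. Choose an open convex set $V\subseteq E_j$ containing $w_j^{(l)}$ and $w_j^{(l')}$, with $\operatorname{cl}V\subseteq O_j$. Split the two points in $(S^V)_{-j}$ with $\theta=\frac12$, directing component $l$ towards $w^{(l')}$ and component $l'$ towards $w^{(l)}$. The result is a point of $S\cap O$, contrary to (6).

*Step 4. Every $O_i$ is a half-space.*

By (7) for an index other than $i$, there are $z^\nu\in S$ with $z^\nu_i\in O_i$ converging to a corner $z$. As $O_i$ is a union of balls of radius $r$, it contains an open ball with $z_i$ on its boundary. Hence
$$H=z_i+\bigcup_{t>0}t(O_i-z_i)$$
is an open half-space containing $O_i$.

If $H\ne O_i$, maximality gives $y\in S$ with $y_i\in H$ and $y_j\in O_j$ for $j\ne i$. Choose $\sigma>0$ with $z_i+(y_i-z_i)/\sigma\in O_i$. Put
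$$f_i=\gamma_{O_i,z_i^\nu},\qquad f_j=\gamma_{O_j,y_j}\quad(j\ne i).$$
For large $\nu$ we have $f_i(y_i)\le\sigma-1$, while $f_j(z^\nu_j)\to0$ for $j\neq i$. Therefore $f_m(y_m)+\sigma f_m(z^\nu_m)<0$ for all $m$ and large $\nu$. All $f_m$ vanish at $z_m$, so (W) produces a point of $S\cap O$, a contradiction.

We can thus choose affine functions $f_i$ with $O_i=\{f_i<0\}$. A point of $O\cap\operatorname{conv}S$ gives a lottery with negative means. Property (W) at a corner now contradicts (6), which completes the induction. □

**Remark 4.1.** Theorem 4.1 applies to nonconstant continuous maps on a compact connected feasible set. Connectedness cannot be omitted, by Theorem 4.3 below. For $k\ge3$ constant maps have to be excluded, because one constant objective makes every problem scalarizable.

The theorem also fails for other cones. Let $K_1=K_2=\mathbb R_+$, and let $F(\mathcal A)$ be the polygonal path from $(0,1)$ through $(2,2)$ to $(1,0)$. Each end minimizes one objective, and every other point exceeds one of the ends in both coordinates. If such a point is weakly efficient, some $f_i$ is constant on the interval between the two $i$-th coordinates, and hence minimal there. So $(P)$ is always scalarizable, although the upper image for $f_i(u)=u$ is not convex.

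Next we determine how many affine pieces are needed to test the statements of Theorem 3.1.

**Theorem 4.2.** *Let $K_i=\{0\}$ for all $i$. If the closed upper image is convex whenever every $f_i$ is a maximum of $n_i+1$ affine functions, then it is convex for all admissible $f$. This implication can fail if one function $f_i$ is limited to $n_i$ pieces, even when the other convex functions are unrestricted.*

**Proof.** We use the notation from the proof of (b)⇒(c). Choose an $n_i$-simplex in the $\varepsilon$-neighbourhood of $[a_i,b_i]$ whose interior $V_i$ contains this segment. Then $f_i=\gamma_{V_i,a_i}+1-\theta_i$ is a maximum of $n_i+1$ affine functions, with $f_i(a_i)=-\theta_i$ and $f_i(b_i)\le1-\theta_i$. As before, (3) gives a point of $Y$ at which all $f_i$ are at most $\varepsilon$. For $\varepsilon\to0$ these points cluster in $\prod_i[a_i,p_i(\theta_i)]$, which proves (c).

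For the second assertion, let $\mathcal A$ be the unit sphere of $E$ and $F_i(x)=x_i$. The box $\{0\}$ violates (e). However, a maximum of $n_i$ affine functions on $\mathbb R^{n_i}$ is nonincreasing in some nonzero direction. Moving the $i$-th component in this direction takes every point of the unit ball to the sphere without increasing any objective. So the upper image equals that of the ball and is convex. □

### 4.2. The ordinary multiobjective optimization problem

For $F_i(x)=x$, neither compactness nor connectedness is needed.

**Theorem 4.3.** *Let $\mathcal A\subseteq\mathbb R^n$ be nonempty and closed, $F_i(x)=x$ and $K_i=\{0\}$. Then $(P)$ is always scalarizable if and only if $\mathcal A$ is convex or is contained in a line.*

**Proof.** Sufficiency of convexity is classical [7]. Let $\mathcal A$ lie on a line, and let $z$ be weakly efficient without minimizing any $f_i$. Choose $x^i\in\mathcal A$ with $f_i(x^i)<f_i(z)$. If all $x^i$ were on one side of $z$, the nearest of them would improve every objective. Hence two of the $f_i$, restricted to the line, have subgradients of opposite signs at $z$. A positive combination of these two functions is minimal at $z$.

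Conversely, let $\mathcal A$ be neither convex nor contained in a line. Choose distinct $a,b\in\mathcal A$ with $(a,b)\cap\mathcal A=\emptyset$, let $m$ be their midpoint and $\Gamma$ the line through them, and take $p\in\mathcal A\setminus\Gamma$. Let $r>0$ be smaller than both $\operatorname{dist}(m,\mathcal A)$ and $\operatorname{dist}([m,p],\mathcal A\cap\Gamma)$.

Let $m'$ be the first point of $[m,p]$ at distance $r$ from $\mathcal A$, and let $z\in\mathcal A$ be nearest to $m'$. Then $z\notin\Gamma$. The open $r$-neighbourhood $W$ of $[m,m']$ is convex, misses $\mathcal A$, contains $m$, and has $z$ on its boundary.

Choose affine coordinates $(\sigma,\tau,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ with $z=(0,0,0)$, $a=(1,1,0)$ and $b=(1,-1,0)$. For small $\delta>0$, the set $W$ contains the truncated cone given by $|\tau|+\|w\|<\delta\sigma$ and $\sigma<1+\delta$. Put
$$\psi=\|w\|+\max\{-\delta\sigma,\ \sigma-1-\delta\},\qquad f_1=\psi+\tau,\qquad f_2=\dots=f_k=\psi-\tau.$$
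All $f_i$ vanish at $z$, and they are simultaneously negative only on this truncated cone. So $z$ is weakly efficient. But $\frac12(f_i(a)+f_i(b))=-\delta$ for every $i$, so $z$ solves no $(P_\lambda)$. □

## 5. Conclusions

We have characterized the finite-dimensional composed vector problems whose closed upper image is convex for all real-valued convex cone-increasing outer functions. Their outcome sets are exactly those of the form (4). The closed upper image is then that of the convex relaxation, cut off at the individual optimal values. This gives optimality conditions, and strong duality away from the individual minimizers.

Under the assumptions of Theorems 3.2 and 4.1, condition (4) is also necessary for the scalarizability of $(P')$ and $(P)$, respectively. We have not classified the always scalarizable problems $(P)$ for general cones or for arbitrary disconnected outcome sets. Remark 4.1 and Theorem 4.3 show that further examples occur there.
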